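# Residual Trees with a Horizon-Free Number of Scenarios: Dynamic Procurement under Linear Demand with Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

**Problem definition:** The Residual Tree method of Ban, Gallien and Mersereau (2019) plans procurement from several suppliers on a tree whose number of scenarios is exponential in the number of periods $T$. We ask how large the tree has to be.

**Academic/practical relevance:** Standard error bounds for scenario trees are exponential in $T$. The main alternatives need convexity or a low-dimensional state, which minimum order quantities and long lead times rule out.

**Methodology:** We recombine blocks of residuals and move through the tree by a feedback rule. The rule turns past residuals into a delayed copy of the residual process with exactly the right law.

**Results:** Assume a known linear demand model with independent residuals of kurtosis at most $\kappa$. Measure loss in units of $\Lambda\sigma$, where $\Lambda$ combines the unit shortage cost, salvage value and whole-season holding cost. For nonnegative lag coefficients, $\sigma$ is the standard deviation of season demand. Then $\exp(\mathrm{poly}(\kappa/\epsilon))$ scenarios give expected loss at most $\epsilon$, for any horizon, suppliers, lead times and bounded order sets. For normal residuals, the logarithm of the number of scenarios can be $\epsilon^{-2}$ up to logarithmic factors. It can be $M/\epsilon$, up to logarithmic factors, for any multistage problem with a deterministic feasible set and a cost that is Lipschitz in $M$ linear statistics of normal residuals. Both rates are worst-case optimal for policies read off a tree.

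**Managerial implications:** In this model, branching dates should follow the resolution of forecast variance. More ordering opportunities within a given season do not call for more scenarios.

*Key words:* inventory management, Residual Tree method, multistage stochastic integer programming, stage aggregation, causal coupling

## 1. Introduction

A retailer launching a short life-cycle product can buy early from cheap, distant suppliers, or later from expensive, nearby ones. Ban et al. (2019), motivated by work with Zara, solve this problem by regressing demand on covariates and recombining the residuals of past products into a scenario tree. Their formulation allows arbitrary lead times and nonconvex order sets.

Their experiments expose a difficulty. Discretization error dominates estimation error, and two or three branches per node raise cost by 30–66%. Yet a tree with $B$ branches per period has $B^T$ scenarios, and ten periods with five branches are out of computational reach. They suggest coarser time periods and uneven branching, and leave the performance of such remedies open.

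Merging periods is not obviously harmless. It takes away the planner's reaction to recent demand in almost every period, and these losses could accumulate. With minimum order quantities, an optimal policy cannot be averaged over the information that was removed. Nor can its orders be shifted in time, because prices and capacities may change in every period.

We prove that, when the linear model is known and its independent residuals have bounded kurtosis, the horizon can nevertheless be removed from the number of scenarios.

1. **Procurement.** The number of scenarios needed for expected loss $\epsilon\Lambda\sigma$ is bounded in terms of $\epsilon$ and the kurtosis alone. For normal residuals, $O(\epsilon^{-2}\log^4(1/\epsilon))$ stages with $\mathrm{poly}(1/\epsilon)$ branches each suffice (Theorem 1).
2. **General multistage problems.** Suppose normal residuals affect a problem only through a Lipschitz dependence of its cost on $M$ linear statistics. Then about $M/\epsilon$ stages suffice, whatever the decisions, their deterministic constraints and the timing of information (Theorem 2).
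3. **Lower bounds.** For policies read off a tree, both normal rates are optimal up to logarithmic factors, in the number of stages and in the logarithm of the number of scenarios (Theorem 3). Finite variance alone gives no horizon-free bound (Proposition 3).

The construction lets the tree reveal a whole block of residuals *in advance*, which makes its optimal value optimistic. During the season the firm cannot know the coming block. It instead selects a branch that reproduces the effect of *past* residuals not yet accounted for. The selected path has the law of a true residual path and nearly the same effect on cost, so the optimistic value is nearly achieved.

Section 2 reviews the literature and Section 3 states the model. Section 4 gives the method, Section 5 its guarantees and Section 6 the lower bounds. Section 7 concludes. All proofs are in the Electronic Companion.

## 2. Literature Review

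General bounds for sampled or quantized scenario trees are exponential in the number of stages (Shapiro 2006). Pflug and Pichler (2026) optimize the branching numbers under nested-distance bounds, and the resulting scenario counts remain exponential in $T$. Stage aggregation gives bounds for linear and convex programs (Birge 1985, Kuhn 2008). For controlled diffusions with regular coefficients, Krylov (1999) and Jakobsen et al. (2019) bound the loss from piecewise constant controls. We assume neither convexity nor regularity in time.

Other algorithms avoid building the full tree. Stochastic dual dynamic programming has bounds that are polynomial in the horizon but exponential in the state dimension (Zhang and Sun 2022, Leclère 2026). In procurement, the state includes the order pipeline and the lagged demands. Zhang and Jaillet (2025) obtain error $O(\epsilon T)$ with $Te^{O(1/\epsilon^2)}$ gradient calls. They need no independence, but they do need convexity.

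Closest to our question is the quantization of stochastic processes. The static theory, which ignores nonanticipativity, gives the Brownian rate $(\log N)^{-1/2}$ with $N$ paths (Luschgy and Pagès 2002, Dereich et al. 2003). He and Yuan (2026) study finitely supported approximations of Itô diffusions in an adapted Wasserstein distance that tolerates a time delay. Our couplings respect every decision date exactly, and a residual may carry information about demand arbitrarily far ahead. We know of no earlier horizon-free scenario bound for this class of problems, and no earlier form of the rate $M/\epsilon$.

Several tools are borrowed. Selecting a sample by its likelihood, and the second-moment analysis of that step, come from channel simulation (Cuff 2013, Song et al. 2016). Feeding back an accumulated error is in the spirit of posterior matching (Shayevitz and Feder 2011) and the self-balancing walk (Alweiss et al. 2021). We also use the downward bias of sampled trees (Shapiro 2003), the halving argument for triangular truncation (see Kwapień and Pełczyński 1970), Kolmogorov chaining and Lindeberg replacement. Our scenario lower bounds use the small-ball method of static quantization.

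## 3. Model

### 3.1. Demand Model

Demand in period $t=1,\dots,T$ is
$$D_t=\alpha_t+\sum_{s<t}\phi_{ts}D_s+\sigma_t\xi_t,\tag{1}$$
where $\alpha_t$ includes the effect of static covariates. The residuals $\xi_t$ are independent, with
$$\mathbb E\xi_t=0,\qquad \mathbb E\xi_t^2=1,\qquad \mathbb E\xi_t^4\le\kappa,$$
and we take $\kappa\ge3$. Their laws may differ across periods. The coefficients and laws are known, so our subject is discretization error.

Let $\bar D_s=D_1+\dots+D_s$. Unrolling (1) gives deterministic loadings $\psi_t(s)$ with
$$\bar D_s=\mathbb E\bar D_s+\sum_t\psi_t(s)\xi_t,\qquad \psi_t(0)=0.$$
The scale of demand uncertainty is
$$\sigma^2=\sum_t\Big(\sum_{s=1}^T|\psi_t(s)-\psi_t(s-1)|\Big)^2.\tag{2}$$
If all $\phi_{ts}\ge0$, each $\psi_t$ is nondecreasing and $\sigma^2=\mathrm{Var}(\bar D_T)$.

### 3.2. Optimization Problem Formulation

We first define a general class. Fix a norm on $\mathbb R^M$ and vectors $\psi_1,\dots,\psi_T\in\mathbb R^M$. Write $X(z)=\sum_t\psi_tz_t$.

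A *plan* is a sequence $a=(a_1,\dots,a_T)$ of finite-dimensional decisions in a nonempty Borel set $\mathcal A$. The set $\mathcal A$ does not depend on the residuals and is otherwise arbitrary. The cost $F(a,x)$ is real-valued and Borel, $F(\cdot,0)$ is bounded below on $\mathcal A$, and
$$|F(a,x)-F(a,y)|\le\Lambda\|x-y\|\qquad(a\in\mathcal A).\tag{3}$$
A *policy* chooses $a_t$ as a function of $\xi_1,\dots,\xi_{t-1}$ and an independent random seed, with $a\in\mathcal A$ almost surely. The problem is
$$V=\inf_{\text{policies}}\mathbb E\,F(a,X(\xi)).\tag{MP}$$

In the procurement problem (PP), $a_t$ lists the orders placed in period $t$ with each of $S$ suppliers, whose lead times are deterministic. The set $\mathcal A$ is any nonempty bounded Borel set of nonnegative order plans. Let $A_t$ be initial inventory plus all arrivals through period $t$, with $A_0=I_0$. Inventory and lost sales are
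$$I_t=(I_{t-1}+A_t-A_{t-1}-D_t)^+,\qquad l_t=(D_t-I_{t-1}-A_t+A_{t-1})^+.$$
The cost is
$$p(a)+\sum_{t<T}h_tI_t+\sum_tb_tl_t-vI_T,\tag{PP}$$
where $p\ge0$ is any Borel purchase cost, $h_t,v\ge0$, and $b_1\ge\dots\ge b_T\ge0$. This covers capacities, minimum order quantities, fixed charges and quantity discounts.

**Proposition 1.** *Problem (PP) is an instance of (MP) with $M=T$, the maximum norm, and $\Lambda=b_1+2(v+\sum_{t<T}h_t)$.*

Subdividing a given season into more periods leaves $\Lambda$ essentially unchanged. With nonnegative lag coefficients it also leaves $\sigma$ unchanged. Lengthening the season typically increases both, so $\Lambda\sigma$ is a natural error scale mainly for short life-cycle products.

## 4. Solution Approach: the Block Residual Tree

### 4.1. Algorithm

**Step 1. Build the tree.** Partition the periods into groups $G_1,\dots,G_K$ of two kinds.

- An *early* group has branching date $\min G_k$.
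- A *late* group is a single period $\{t\}$ and has branching date $t+1$.

For each $k$, draw $B_k$ independent copies of $(\xi_t)_{t\in G_k}$, for example from $B_k$ past products. These samples form the tree $\mathcal T$ and are independent of the new product's residuals $\xi$. A leaf $j=(j_1,\dots,j_K)$ defines the path $\xi^j$ that uses copy $j_k$ on $G_k$. All $N=\prod_kB_k$ leaves have equal probability.

**Step 2. Solve on the tree.** A *tree policy* assigns a plan $a(j)\in\mathcal A$ to each leaf. The decision $a_t(j)$ may depend only on indices $j_k$ whose branching dates are at most $t$. Solve
$$V(\mathcal T)=\inf_{\text{tree policies}}\frac1N\sum_jF(a(j),X(\xi^j)).\tag{TP}$$
All $T$ ordering opportunities are retained. For (PP), there are at most $NTS$ order variables.

**Step 3. Route the new product through the tree.** A *routing* selects each index $J_k$ using $\mathcal T$, an independent seed, and the residuals of periods before the branching date of $G_k$. The firm implements $a(J)$.

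A routing is *uniform* if, given $\mathcal T$, the leaf $J$ is uniformly distributed. In that case $\xi^J$ has the same law as $\xi$. A choice of groups and branch numbers has *accuracy* $\delta$ if some uniform routing satisfies
$$\mathbb E\|X(\xi)-X(\xi^J)\|\le\delta.$$

**Proposition 2.** *Suppose the construction has accuracy $\delta$. For every instance of (MP) with these residuals, loadings and norm,*
$$\mathbb E|V(\mathcal T)-V|\le2\Lambda\delta,$$
*and routing an optimal solution of (TP) gives a feasible policy with expected cost at most $V+\Lambda\delta$. If (TP) is solved only to a tolerance, that tolerance is added to the cost bound.*

Expectations here include the sampling of the tree.

### 4.2. The Feedback Rule

The routing is built from vectors $v_t,w_t\in\mathbb R^d$ and a matrix $P_0$, chosen so that
$$P_t=P_0+\sum_{s\le t}(v_sv_s^\top-w_sw_s^\top)\succ0\qquad(0\le t\le T).\tag{4}$$
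The $v_t$ summarize the effects of the real residuals. The $w_t$ play the same role for the tree, and are equal or close to the $v_t$.

Keep a running balance $R$ and a nominal covariance $P$. Start from an artificial draw $R_0\sim\mathcal N(0,P_0)$ and $P=P_0$. Each group $G$ triggers two operations.

- *Deposit.* Add $\sum_{t\in G}v_t\xi_t$ to $R$, and add $\sum_{t\in G}v_tv_t^\top$ to $P$.
- *Withdrawal.* Let $Y_i$ be the value of $\sum_{t\in G}w_t\xi_t$ on copy $i$, and let $\Gamma=\sum_{t\in G}w_tw_t^\top$. Select $i$ with probability proportional to $\varphi_{P-\Gamma}(R-Y_i)$, where $\varphi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density. Subtract $Y_i$ from $R$ and $\Gamma$ from $P$.

An early group withdraws first and deposits after its last period. A late group deposits first. The selected indices form a provisional routing $J'$, and the final balance $R_T$ satisfies
$$\sum_tv_t\xi_t-\sum_tw_t\xi_t^{J'}=R_T-R_0.\tag{5}$$
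A correction that is rarely active then makes the routing exactly uniform (Lemma EC.2).

For normal residuals we form the groups greedily. Starting from $r=0$, find the first $u>r$ with
$$\operatorname{tr}\Big(P_r^{-1}\sum_{r<t\le u}w_tw_t^\top\Big)>\tfrac12.\tag{6}$$
Make $\{r+1,\dots,u-1\}$ an early group if it is nonempty, and make $\{u\}$ a late group. This completes a *round*, and we restart from $r=u$. If no such $u$ exists, any remaining periods form a final early group. Thus $K$ is at most one plus twice the number of rounds.

## 5. Theory: Horizon-Free Guarantees

Throughout, $C$ and $c$ denote positive absolute constants, and $0<\epsilon\le1/2$.

**Theorem 1.** *Under the demand model of Section 3.1, there is a Block Residual Tree of accuracy $\epsilon\sigma$ in the maximum norm of cumulative demand, with the following size.*

*(a) In general, $K$ and all $B_k$ are at most $(\kappa/\epsilon)^C$.*

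*(b) For normal residuals, $K\le C\epsilon^{-2}\log^4(1/\epsilon)$ and $B_k\le\epsilon^{-C}$. Hence*
$$\log N\le C\epsilon^{-2}\log^5(1/\epsilon).$$

*For every instance of (PP) with this demand, routing an optimal tree policy has expected cost at most $V+\epsilon\Lambda\sigma$.*

Neither the tree nor the routing depends on costs, suppliers, lead times or order constraints. For fixed $\epsilon$ and $\kappa$, problem (TP) has $O(TS)$ order variables, as does the deterministic procurement problem.

The exponent in part (b) is the one already needed to approximate a Brownian demand path when nonanticipativity is ignored. In the worst case, therefore, respecting the timing of information costs only logarithmic factors in $\log N$.

When only a few statistics affect cost, fewer stages are needed.

**Theorem 2.** *Fix a norm on $\mathbb R^M$, loadings $\psi_t\in\mathbb R^M$ and residuals as in Section 3.1. Let $\sigma_X^2=\mathbb E\|X(\xi)\|^2$. There is a Block Residual Tree of accuracy $\epsilon\sigma_X$ with the following size.*

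*(a) In general, $K$ and all $B_k$ are at most $(\kappa M/\epsilon)^C$.*

*(b) For normal residuals,*
$$K\le C\,\frac M\epsilon\,\log(2M)\log(1/\epsilon),\qquad B_k\le(M/\epsilon)^C.$$

*For every corresponding instance of (MP), routing an optimal tree policy has expected cost at most $V+\epsilon\Lambda\sigma_X$.*

One example is pre-season production of $M$ products whose season totals are re-forecast many times, under arbitrary scheduling constraints. The state of such a problem can have dimension far larger than $M$.

The rate $1/\epsilon$ needs a second idea. For a scalar random walk, delaying by one of $K$ equal blocks gives error of order $K^{-1/2}$. We instead perturb the $w_t$ by roughly $\epsilon$. The variance of the running balance then grows to roughly $\epsilon$ in mid-season and returns to $\epsilon^2$ at the end. The large intermediate balance permits long blocks, while only the initial and final balances enter (5). Appendix D does this in all $M$ directions at once, although the covariance increments need not commute.

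## 6. Lower Bounds

Say that a policy *has $K$ review dates* if there are $K$ fixed periods with the following property. Each $a_t$ depends only on the seed and on residuals of periods before the latest review date not exceeding $t$. Before the first review date it depends only on the seed.

A policy read off any scenario tree with $N$ leaves and $K$ branching dates uses at most $N$ plans and has $K$ review dates. The following bounds therefore hold even for trees tailored to the instance. They do not cover policies that re-solve during the season.

**Theorem 3.** *Let $0<\epsilon\le10^{-4}$.*

*(a) There is a single-supplier linear instance of (PP) with independent normal demands in which every policy of expected cost at most $V+\epsilon\Lambda\sigma$ uses at least $e^{c/\epsilon^2}$ plans and needs at least $c/\epsilon^2$ review dates.*

*(b) For every $M$, there is a convex instance of (MP) with normal residuals in which every policy of expected cost at most $V+\epsilon\Lambda\sigma_X$ uses at least $e^{cM/\epsilon}$ plans and needs at least $cM/\epsilon$ review dates.*

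Some condition beyond finite variance is also necessary.

**Proposition 3.** *For every odd $T\ge7$, there is an instance of (PP) with independent, finite-variance residuals in which expected cost at most $V+\Lambda\sigma/30$ requires more than $(T-1)/4$ review dates.*

## 7. Conclusion

Under a known linear demand model with independent residuals of bounded kurtosis, the number of scenarios needed for expected loss $\epsilon\Lambda\sigma$ does not grow with the horizon, even with nonconvex ordering constraints. For normal residuals we have determined the worst-case logarithm of that number up to logarithmic factors.

The bounds remain exponential in a power of $1/\epsilon$, as Theorem 3 shows they must, and we have not tested the construction numerically. We have not found the best exponent for non-normal residuals, nor analyzed estimated coefficients. Finally, (TP) retains whatever combinatorial difficulty the order constraints carry.

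---

# Electronic Companion

We write $|\cdot|$ for the Euclidean norm, $d_{TV}$ for total variation distance and $\mathsf U$ for a uniform law on indices. A scalar added to or compared with a matrix stands for that multiple of the identity $\mathrm{Id}$.

## Appendix A: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $L_t=l_1+\dots+l_t$. The dynamics give $I_t=A_t-\bar D_t+L_t$ and $L_t=\max\{L_{t-1},\bar D_t-A_t\}$. Hence
$$L_t=\max_{s\le t}(\bar D_s-A_s)^+.$$
For a fixed plan, $L_t$ is 1-Lipschitz and $I_t$ is 2-Lipschitz in $\bar D$ under the maximum norm. With $b_{T+1}=0$, we have $\sum_tb_tl_t=\sum_t(b_t-b_{t+1})L_t$, where the coefficients are nonnegative and sum to $b_1$. This proves (3). Since $\mathcal A$ is bounded, $F(\cdot,0)$ is bounded below. ∎

*Proof of Proposition 2.* Put $e(\mathcal T)=\mathbb E[\|X(\xi)-X(\xi^J)\|\mid\mathcal T]$. For a fixed tree, a routed tree policy is a feasible policy of (MP). By (3) and uniformity, its true expected cost is within $\Lambda e(\mathcal T)$ of its objective in (TP). In particular,
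$$V\le V(\mathcal T)+\Lambda e(\mathcal T).\tag{EC.1}$$
The value $V(\mathcal T)$ is Lipschitz in the samples, so it is measurable and integrable.

Conversely, take any policy of (MP) and apply it to every path $\xi^j$ with a common seed. This almost surely gives a tree policy, because the indices available in period $t$ determine $\xi^j_1,\dots,\xi^j_{t-1}$. Each $\xi^j$ has the law of $\xi$. Taking expectations, and then the infimum over policies, gives $\mathbb EV(\mathcal T)\le V$.

The routed optimal policy therefore has expected cost at most $\mathbb E[V(\mathcal T)+\Lambda e(\mathcal T)]\le V+\Lambda\delta$. Finally, by (EC.1),
$$\mathbb E|V-V(\mathcal T)|=2\mathbb E(V-V(\mathcal T))^+-\mathbb E(V-V(\mathcal T))\le2\Lambda\delta.\qquad∎$$

## Appendix B: Analysis of the Feedback Rule

**Lemma EC.1.** *Let the residuals be normal, let (4) hold, and let the groups be consecutive intervals with $B_k=B$. Suppose that:*

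- *every early group $\{r+1,\dots,u\}$ satisfies $\operatorname{tr}(P_r^{-1}\sum_{r<t\le u}w_tw_t^\top)\le1/2$;*
- *every late group $\{u\}$ satisfies $w_u^\top P_u^{-1}w_u\le\chi$, where $\chi\ge1$.*

*Then, with $\theta=\frac K2\sqrt{\chi/B}$,*
$$d_{TV}\big(\mathrm{law}(\mathcal T,J',R_T),\ \mathrm{law}(\mathcal T)\otimes\mathsf U\otimes\mathcal N(0,P_T)\big)\le\theta.\tag{EC.2}$$

*Proof.* The state consists of the tree, the indices selected so far and the balance. Call its law *ideal* if these three are independent, the indices are uniform, and $R\sim\mathcal N(0,P)$ for the current nominal covariance $P$. The initial law is ideal.

Each operation is a Markov kernel on the state. A deposit adds a normal vector independent of the state, so it maps the ideal law to the ideal law. Kernels contract total variation. It therefore suffices to show that a withdrawal maps the ideal law to within $\frac12\sqrt{\chi/B}$ of the next ideal law.

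For an early group, $P-\Gamma\succ0$ and
$$\frac{\det P}{\det(P-\Gamma)}\le\frac1{1-\operatorname{tr}(P^{-1}\Gamma)}\le2.$$
For a late group, $P-\Gamma=P_u$, and the same ratio equals $1+w_u^\top P_u^{-1}w_u$. In both cases the ratio is at most $1+\chi$.

Consider a second experiment. Draw $i$ uniformly and draw $R'\sim\mathcal N(0,P-\Gamma)$, independently of each other, of the tree and of the earlier indices. Set $R=Y_i+R'$. In this experiment, the conditional law of $i$ given the state is exactly the withdrawal rule, and the state after withdrawal is ideal. So it suffices to compare the two laws of the state before withdrawal.

The density of the second law with respect to the ideal one is $B^{-1}\sum_iZ_i$, where
$$Z_i=\varphi_{P-\Gamma}(R-Y_i)/\varphi_P(R).$$
Under the ideal law and given $R$, the $Z_i$ are independent and identically distributed with mean one.

Change coordinates so that $P=\mathrm{Id}$ and $\Gamma$ is diagonal. A coordinate with diagonal entry $\rho^2<1$ contributes the factor $(1-\rho^2)^{-1}$ to $\mathbb EZ_i^2$, by a Gaussian integral. Thus $\mathbb EZ_i^2=\det P/\det(P-\Gamma)\le1+\chi$, and
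$$\tfrac12\,\mathbb E\Big|B^{-1}\sum_iZ_i-1\Big|\le\tfrac12\sqrt{\chi/B}.\qquad∎$$

**Lemma EC.2.** *Suppose a routing $J'$, whose indices are selected in order, and a vector $R_T$ satisfy (EC.2) for some $\theta$. Then there are a uniform routing $J$ and a vector $\tilde R\sim\mathcal N(0,P_T)$, on an extended probability space, such that*
$$\Pr(J\ne J'\text{ or }R_T\ne\tilde R)\le3K\theta.$$

*Proof.* Let $\mu_k$ be the conditional law of $J'_k$ given $(\mathcal T,J'_{<k})$. Continue to compute $J'$ without modification. While $J_{<k}=J'_{<k}$, use fresh randomness to draw $J_k$ given $J'_k$ from a maximal coupling of $\mu_k$ and $\mathsf U$. After the first disagreement, draw the remaining $J_k$ independently and uniformly. This uses no additional residuals, so $J$ is a routing.

Given $(\mathcal T,J'_{<k})$, the event $\{J_{<k}=J'_{<k}\}$ depends only on the fresh randomness, and so is independent of $J'_k$. Hence $J_k$ is uniform given $(\mathcal T,J_{<k})$, both on this event and on its complement. The routing $J$ is therefore uniform.

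The probability that the first disagreement occurs at $k$ is at most
$$\mathbb E\,d_{TV}(\mu_k,\mathsf U)=d_{TV}\big(\mathrm{law}(\mathcal T,J'_{\le k}),\ \mathrm{law}(\mathcal T,J'_{<k})\otimes\mathsf U\big)\le2\theta,$$
because both laws are within $\theta$ of $\mathrm{law}(\mathcal T)\otimes\mathsf U$. A maximal coupling of $R_T$ with $\mathcal N(0,P_T)$ fails with probability at most $\theta$. The total is at most $(2K+1)\theta$. ∎

We call the event in Lemma EC.2 the *exceptional event*. The next lemma removes normality.

**Lemma EC.3.** *Let the residuals be as in Section 3.1. Let $v_t\in\mathbb R^d$ satisfy $\sum_t|v_t|^2\le1$, and let $0<\gamma\le1/2$. There are a Block Residual Tree with $K,B_k\le(\kappa d/\gamma)^C$ and a uniform routing such that*
$$\mathbb E\Big|\sum_tv_t(\xi_t-\xi_t^J)\Big|\le\gamma.$$

*Proof.* Define, in order,
$$\delta=\frac\gamma{20\sqrt d},\quad K_0=\Big\lceil\frac8{\delta^2}\Big\rceil+1,\quad s^2=\frac{\delta^2}{4dK_0},\quad\theta=\frac{\gamma^2}{900K_0},$$
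$$B=\Big\lceil\frac{K_0^2}{\theta^2}\Big\rceil,\quad\eta=\Big(\frac{\theta s^3}{2\kappa(B+1)}\Big)^2,\quad B'=\Big\lceil\frac{64\kappa}{\eta\gamma^2}\Big\rceil.$$
Call period $t$ *large* if $|v_t|^2>\eta$, and *small* otherwise.

*Large periods.* There are at most $1/\eta$ of these. Make each a late group with $B'$ branches. Route it by the quantile coupling between the law of $\xi_t$ and its empirical law, randomizing at atoms and ties. Given the tree, the index is uniform.

Let $H$ and $\hat H$ be the true and empirical distribution functions. Since $H(x)(1-H(x))\le\min\{1/4,\kappa/x^4\}$,
$$\mathbb E|\xi_t-\xi_t^J|=\int\mathbb E|H-\hat H|\le\int\sqrt{H(1-H)/B'}\le4\sqrt{\kappa/B'}.$$
Also $\sum_{\text{large}}|v_t|\le\eta^{-1/2}$. So the large periods contribute at most $\gamma/2$.

*Small periods.* Since $\eta\le\delta^2/8$, the small periods can be split, in chronological order, into at most $K_0$ early groups with $\sum_{t\in G}|v_t|^2\le\delta^2/4$ in each. Give each group $B$ branches.

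Append to each group $d$ artificial standard normal residuals with vectors $se_1,\dots,se_d$, where $e_1,\dots,e_d$ is the standard basis. Do this for the new product and for every copy. These variables come from the routing's seed, but in this proof we count the artificial copies as part of the tree. Run the feedback rule on these groups alone, with $w=v$ and $P_0=\delta^2\mathrm{Id}$. The trace condition of Lemma EC.1 holds.

We compare with the case of normal residuals. Let $f:\mathbb R^d\to[0,1]$ be Borel and let $g$ be standard normal. Differentiating the normal density shows that the third derivative of $x\mapsto\mathbb Ef(x+sg)$ along $v_t$ is at most $\sqrt6\,|v_t|^3/s^3$ in absolute value. The first two moments of $\xi_t$ match those of a standard normal. By Taylor's theorem, replacing $\xi_t$ by a standard normal thus changes the law of its augmented group sum by at most $2\kappa|v_t|^3/s^3$ in total variation.

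Sum over all small periods, for the new product and the $B$ copies. The joint law of all group sums changes by at most $2\kappa(B+1)\sqrt\eta/s^3=\theta$.

The rule uses the residuals only through these sums. Let $\mathcal Y$ denote the group sums of the copies. By Lemma EC.1 and two applications of the replacement bound, (EC.2) holds with $\mathcal Y$ in place of $\mathcal T$ and $3\theta$ in place of $\theta$. Given $\mathcal Y$, the pair $(J',R_T)$ is independent of the rest of the tree, so the same bound holds with $\mathcal T$. Lemma EC.2 now gives a uniform routing of the small groups, with exceptional probability at most $9K_0\theta=\gamma^2/100$.

Let $\Delta$ be the sum of $v_t(\xi_t-\xi_t^J)$ over small and artificial residuals. Outside the exceptional event, (5) gives $\Delta=\tilde R-R_0$. Uniformity gives $(\mathbb E|\Delta|^2)^{1/2}\le2\sqrt{1+\delta^2/4}\le3$. By Cauchy–Schwarz,
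$$\mathbb E|\Delta|\le2\delta\sqrt d+3\gamma/10=2\gamma/5.$$
Removing the artificial residuals changes this by at most $2\sqrt{K_0ds^2}=\delta\le\gamma/20$.

Given the tree, the small-group routing and the individual large-period routings use disjoint residuals and seeds. Their combination is therefore uniform. The total error is below $\gamma$, the number of groups is at most $K_0+1/\eta$, and all parameters are polynomially bounded in $\kappa d/\gamma$. ∎

## Appendix C: Proof of Theorem 1

The case $\sigma=0$ is trivial, so normalize $\sigma=1$.

**A variance clock.** Put
$$\Omega_t(s)=\sum_{r\le s}|\psi_t(r)-\psi_t(r-1)|,\qquad\tau(s)=\sum_t\Omega_t(T)\Omega_t(s).$$
Then $\tau$ is nondecreasing from 0 to 1, and every $\psi_t$ and $\Omega_t$ is constant wherever $\tau$ is. Regard them as functions of $\tau$ and interpolate linearly, obtaining $\tilde\psi_t$ and $\tilde\Omega_t$ on $[0,1]$. For $x<y$,
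$$\sum_t(\tilde\psi_t(y)-\tilde\psi_t(x))^2\le\sum_t\Omega_t(T)\big(\tilde\Omega_t(y)-\tilde\Omega_t(x)\big)=y-x.\tag{EC.3}$$

**Reduction to finitely many statistics.** For $z\in\mathbb R^T$, let $y_{mi}(z)$ be the increment of $\sum_tz_t\tilde\psi_t$ over the $i$-th dyadic interval of length $2^{-m}$. An interval $[0,x]$ with dyadic endpoint is a union of at most one dyadic interval of each length. By continuity,
$$\|X(z)\|_\infty\le\sum_{m\ge0}\max_i|y_{mi}(z)|.$$
By independence and (EC.3), $\mathbb Ey_{mi}(\xi)^4\le\kappa4^{-m}$. Hence $\max_i|y_{mi}(\xi)|$ has $L^4$ norm at most $(\kappa2^{-m})^{1/4}$. The seminorm $\rho_n(z)=\sum_{m\ge n}\max_i|y_{mi}(z)|$ therefore satisfies
$$\big(\mathbb E\rho_n(\xi)^4\big)^{1/4}\le7(\kappa2^{-n})^{1/4}\qquad(n\ge0).\tag{EC.4}$$

Let $n$ be the least integer with $2^n\ge\kappa(42/\epsilon)^4$. Let $v_t\in\mathbb R^d$, with $d=2^n-1$, list the dyadic increments of $\tilde\psi_t$ at levels $m<n$. By (EC.3), $\sum_t|v_t|^2\le n$. For any uniform routing,
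$$\|X(\xi)-X(\xi^J)\|_\infty\le n\Big\|\sum_tv_t(\xi_t-\xi_t^J)\Big\|_\infty+\rho_n(\xi)+\rho_n(\xi^J).\tag{EC.5}$$
By (EC.4), the last two terms have total expectation at most $\epsilon/3$.

**Part (a).** Apply Lemma EC.3 to $v_t/\sqrt n$ with $\gamma=\epsilon/(2n^{3/2})$. The first term on the right of (EC.5) then has expectation at most $\epsilon/2$. Since $d\le2\kappa(42/\epsilon)^4$, the size bounds follow.

**Part (b).** Take $\kappa=3$, $w_t=v_t$ and $P_0=\delta^2\mathrm{Id}$, with $\delta=\epsilon/(12n^{3/2})$. Then $P_t=P_0$ for all $t$. Form the groups by (6). Each round uses more than $\delta^2/2$ of $\sum_t|v_t|^2$, so
$$K\le1+4n/\delta^2=O(n^4/\epsilon^2).$$
Lemma EC.1 applies with $\chi=n/\delta^2$. Choose $B\le\epsilon^{-C}$ large enough that the exceptional probability in Lemma EC.2 is at most $(\epsilon/57)^2$.

Outside the exceptional event, the first term on the right of (EC.5) is at most $n(\|\tilde R\|_\infty+\|R_0\|_\infty)$. The expectation of this quantity is at most
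$$2n\delta\sqrt{2\log(2d)}\le4\delta n^{3/2}=\epsilon/3.$$
By (EC.4) applied to $\rho_0$, the left side of (EC.5) has $L^2$ norm at most $14\cdot3^{1/4}<19$. So the exceptional event contributes at most $\epsilon/3$. The total is at most $\epsilon$.

In both parts, Propositions 1 and 2 give the cost guarantee. ∎

## Appendix D: Proof of Theorem 2

Restricting to the span of the $\psi_t$, we may assume that $Q=(\sum_t\psi_t\psi_t^\top)^{1/2}$ is invertible. Put $v_t=Q^{-1}\psi_t$ and $Z=\sum_tv_t\xi_t$. Then $\sum_tv_tv_t^\top=\mathrm{Id}$ and $X(\xi)=QZ$.

**Part (a).** Since $Qz=\mathbb E[X(\xi)Z^\top z]$, Cauchy–Schwarz gives $\|Qz\|\le\sigma_X|z|$. Apply Lemma EC.3 to $v_t/\sqrt M$ with $\gamma=\epsilon/\sqrt M$.

**Part (b).** Define
$$W_t=\sum_{s\le t}v_sv_s^\top,\qquad y_t=\tfrac12(W_{t-1}+W_t-\mathrm{Id})v_t,\qquad U_t=\sum_{s\le t}y_sy_s^\top,$$
and let $m=2+\log_2M$.

*Step 1: $U_T\preceq m^2$.* The matrix $\Pi=(v_t^\top v_s)_{t,s}$ is an orthogonal projection. Let $\Pi'_{ts}=\operatorname{sgn}(t-s)\Pi_{ts}$. For $x\in\mathbb R^M$,
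$$x^\top y_t=\tfrac12\sum_s\Pi'_{ts}\,x^\top v_s,\qquad\sum_s(x^\top v_s)^2=|x|^2.$$
So it suffices to prove $\|\Pi'\|_{op}\le2m$.

Give period $t$ mass $|v_t|^2$, so that the total mass is $M$. Any interval of periods splits into a left part, one median period and a right part, with each side carrying at most half its mass.

Restrict $\Pi'$ to such an interval. The entries joining the left part to the rest form a skew-symmetric matrix built from one submatrix of $\Pi$, so they have norm at most 1. The same holds for the entries joining the median to the right part. What remains is block diagonal on the two sides.

After $\lceil\log_2M\rceil$ halvings, every block has mass at most 1, and hence Frobenius norm at most 1. Thus $\|\Pi'\|_{op}\le2\lceil\log_2M\rceil+1\le2m$.

*Step 2: the covariance of the balance.* Set
$$\lambda=\frac\epsilon{10m},\qquad\nu=\lambda^2m^2=\frac{\epsilon^2}{100},\qquad w_t=v_t+\lambda y_t,\qquad P_0=2\nu\,\mathrm{Id}.$$
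Write $q(W)=W-W^2$. Expanding the products gives
$$v_ty_t^\top+y_tv_t^\top=q(W_{t-1})-q(W_t).$$
Therefore
$$W'_t:=\sum_{s\le t}w_sw_s^\top=W_t-\lambda q(W_t)+\lambda^2U_t,$$
and by Step 1,
$$P_t=2\nu+\lambda q(W_t)-\lambda^2U_t\succeq\nu+\lambda q(W_t)\succeq\nu.\tag{EC.6}$$
In particular (4) holds, $0\preceq W'_t\preceq1+\nu$, and $P_T\preceq2\nu$.

*Step 3: a bound on $P_t^{-1}$.* Let $\tilde W=W_t-\lambda q(W_t)$ and $H=\lambda^2U_t$. Working eigenvalue by eigenvalue gives $0\preceq\tilde W\preceq1$ and $q(\tilde W)\preceq2q(W_t)$. Since $0\preceq H\preceq\nu$,
$$q(W'_t)-q(\tilde W)=-(\tilde W-\tfrac12)H-H(\tilde W-\tfrac12)-H^2\preceq\nu.$$
It follows from (EC.6) that
$$(W'_t+2\nu)(1+2\nu-W'_t)=q(W'_t)+2\nu+4\nu^2\preceq2q(W_t)+4\nu\preceq\frac2\lambda P_t.$$
The two factors on the left commute, are positive definite and sum to $1+4\nu$. Inverting gives
$$P_t^{-1}\preceq\frac2\lambda\Big[(W'_t+2\nu)^{-1}+(1+2\nu-W'_t)^{-1}\Big].\tag{EC.7}$$

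*Step 4: counting the groups.* Form the groups by (6), and consider the potential
$$\Phi_t=\log\det(W'_t+2\nu)-\log\det(1+2\nu-W'_t).$$
It is nondecreasing in $t$ and satisfies $|\Phi_t|\le M\log(2/\nu)$.

For a round from $r$ to $u$, put $\Delta=W'_u-W'_r$ and
$$x_1=\operatorname{tr}\big((W'_r+2\nu)^{-1}\Delta\big),\qquad x_2=\operatorname{tr}\big((1+2\nu-W'_r)^{-1}\Delta\big).$$
By (6) and (EC.7), $x_1+x_2>\lambda/4$. For a matrix $E\succeq0$ we have $\log\det(1+E)\ge\log(1+\operatorname{tr}E)$. If also $E\prec1$, then $-\log\det(1-E)\ge\operatorname{tr}E$. Hence
$$\Phi_u-\Phi_r\ge\log(1+x_1)+x_2\ge\log(1+\lambda/4)\ge\lambda/5.$$
There are thus at most $10M\log(2/\nu)/\lambda$ rounds. This gives the stated bound on $K$.

*Step 5: accuracy.* We have $|w_t|^2\le2$ and $P_t\succeq\nu$, so Lemma EC.1 applies with $\chi=2/\nu$. Choose $B\le(M/\epsilon)^C$ large enough that the exceptional probability in Lemma EC.2 is at most $\epsilon^2/16$. Outside the exceptional event, (5) gives
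$$X(\xi)-X(\xi^J)=Q\Big(\tilde R-R_0+\lambda\sum_ty_t\xi_t^J\Big).$$
Each of the three terms in parentheses is a centered normal vector with covariance at most $2\nu$. For the third, this uses Step 1 and the fact that $\xi^J$ has the law of $\xi$.

Any such vector $G$ can be completed to the law of $\sqrt{2\nu}\,Z$ by adding an independent centered normal vector. Jensen's inequality then gives $\mathbb E\|QG\|\le\sqrt{2\nu}\,\sigma_X$. By Cauchy–Schwarz, the exceptional event contributes at most $2\sigma_X\cdot\epsilon/4$. Altogether,
$$\mathbb E\|X(\xi)-X(\xi^J)\|\le\big(3\sqrt2/10+1/2\big)\epsilon\sigma_X<\epsilon\sigma_X.$$

In both parts, Proposition 2 gives the cost guarantee. ∎

## Appendix E: Proofs of the Results in Section 6

Both procurement instances below have one supplier with zero lead time and orders in $[0,2]$. They have $I_0=0$, $p=0$, $v=0$, $b_t=1$ and $h_t=1/T$, so $\Lambda\le3$.

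*Proof of Theorem 3(a).* Let $m=\lfloor(340\epsilon)^{-2}\rfloor$, $T=2m\ell+1$ and $D_t=1+\xi_t/\sqrt T$, with standard normal $\xi_t$. Then $\sigma=1$.

Ordering up to $y=1+T^{-1/4}$ in every period gives
$$l_t\le(D_t-y)^+,\qquad I_t\le(y-D_t)^++\sum_{s<t}(-D_s)^+.$$
The expected cost of this policy tends to zero as $T\to\infty$. Fix $\ell$ so large that $V\le\epsilon$. It now suffices to show that a policy with few plans, or few review dates, has expected cost above $4\epsilon$.

Split the first $T-1$ periods into $m$ windows of length $2\ell$. For a sequence $f$, let $H_r(f)$ be $1/T$ times the difference between its sums over the second and first halves of window $r$. Since $|A_t-\bar D_t|\le I_t+L_T$, the cost of any plan is at least
$$\frac1T\sum_{t<T}|A_t-\bar D_t|\ge\sum_{r=1}^m|H_r(A)-H_r(\bar D)|.$$
The variable $H_r(\bar D)$ depends only on the demands in window $r$, with weights $(1,2,\dots,\ell,\dots,2,1)/T$. These variables are therefore independent and normal, with a common standard deviation
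$$s\ge\sqrt{2\ell^3/(3T^3)}\ge m^{-3/2}/7.$$

A standard normal vector in $\mathbb R^m$ lies in a given $\ell_1$ ball of radius $m/6$ with probability at most
$$(2\pi)^{-m/2}\frac{(m/3)^m}{m!}\le e^{-m}.$$
Suppose a policy uses at most $e^m/2$ plans. By a union bound, with probability at least $1/2$ all of them cost at least $sm/6$. Its expected cost is then at least $1/(84\sqrt m)>4\epsilon$.

Suppose instead that it has at most $m/2$ review dates. At least $m/2$ windows contain none, and in each such window $H_r(A)$ is independent of $H_r(\bar D)$. Its expected cost is then at least $(m/2)s\sqrt{2/\pi}>4\epsilon$. ∎

*Proof of Theorem 3(b).* Let $n=\lfloor1/(1001\epsilon)\rfloor$ and $T=2Mn$. Coordinate $i$ of $X$ has its own $2n$ consecutive periods, with standard normal residuals $\xi_{i,1},\dots,\xi_{i,2n}$. Put
$$Y_{ir}=(2n)^{-1/2}\sum_{u\le r}\xi_{iu},\qquad X_i=Y_{i,2n}.$$
For $r\le n$, a real decision $a_{ir}$ is made in the period following that of $\xi_{ir}$. Let
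$$F(a,x)=\frac1{Mn}\sum_{i\le M}\sum_{r\le n}|a_{ir}-x_i|,\qquad\|x\|=\frac1M\sum_i|x_i|.$$
Then $\Lambda=1$ and $\sigma_X\le1$. The optimal decision is the conditional median $Y_{ir}$.

The remaining variance $s_r^2=1-r/(2n)$ lies in $[1/2,1]$. For standard normal $g$, the function $x\mapsto\mathbb E|x+s_rg|$ is even and convex, and its second derivative is at least $2/5$ on $[-1,1]$. With $f(x)=\min\{x^2,|x|\}$, the excess cost of any policy is therefore at least
$$\frac1{5Mn}\,\mathbb E\sum_{i,r}f(a_{ir}-Y_{ir}).$$

The joint density of $(Y_{ir})_{i\le M,\,r\le n}$ is at most $(n/\pi)^{Mn/2}$. For a fixed plan, Markov's inequality gives
$$\Pr\Big(\sum_{i,r}f(a_{ir}-Y_{ir})\le\frac M{100}\Big)\le e^{Mn}\Big(\sqrt{\frac n\pi}\int e^{-100nf(x)}dx\Big)^{Mn}\le e^{-Mn},$$
because the last expression in parentheses is at most $0.1+0.02/\sqrt\pi<e^{-2}$. By a union bound, a policy with at most $e^{Mn}/2$ plans has excess cost at least $1/(1000n)>\epsilon$.

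With at most $Mn/2$ review dates, at least half of the decisions $a_{ir}$ are made without knowing $\xi_{ir}$. For each of them, $\mathbb E|a_{ir}-X_i|$ exceeds its optimal value by at least $\sqrt{2/\pi}\,(s_{r-1}-s_r)\ge1/(6n)$. The excess cost is then at least $1/(12n)>\epsilon$. ∎

*Proof of Proposition 3.* Write $T=2n+1$, and let $Z_1,\dots,Z_n$ be independent Bernoulli variables with mean $1/n$. Set
$$D_{2i-1}=Z_i/100,\qquad D_{2i}=100D_{2i-1},\qquad D_T=0.$$
This has the form (1), with $\sigma\le1.01$ and kurtosis of order $n$. Ordering $Z_i$ in period $2i$ shows that $V\le0.01$.

Suppose period $2i$ is not a review date. Then the orders through that period do not depend on $Z_i$. Condition on the seed and the earlier residuals, and let $y$ be the stock available in period $2i$ when $Z_i=0$. When $Z_i=1$, the stock is at most $y$. Since $n\ge3$, the conditional expected cost in period $2i$ is at least
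$$\frac{(1-y)^+}n+\Big(1-\frac1n\Big)\frac yT\ge\frac1{4n}.$$
With at most $n/2$ review dates, this applies to at least $n/2$ values of $i$. The expected cost is then at least $1/8$, which exceeds $V+\Lambda\sigma/30$. ∎
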